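# The Price of Independent Noise in Abstractions of Discrete-Time Linear Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long a linear stochastic control system can follow an abstraction that has no access to its noise, and whether linear interface functions reach this limit. We consider stabilizable systems of order $n$ with additive Gaussian noise, measured state and unconstrained inputs, whose output noise cannot be made arbitrarily small by static feedback. A design is rated by its lifetime, the expected time until the two outputs differ by $\varepsilon$. We first prove that, as $\varepsilon\to\infty$, no abstraction and no interface, however nonlinear, improves the logarithm of the best linear lifetime by more than a factor $O(n)$. We then turn to networks. Under a uniform small-gain condition, with internal outputs included in the error, decentralized linear interfaces that measure past internal inputs are optimal in the same sense, up to a factor independent of the number of subsystems. An example with one input and two outputs shows that the order $n$ is sharp. At a suitable tolerance, all linear interfaces for this example have lifetime $O(n^2\ln n)$, whereas a static nonlinear one has a lifetime exponential in $n$, certified by a stochastic simulation function.

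## I. Introduction

An abstraction is a simple model on which a controller is designed in place of a complex plant. An interface function converts the abstract input into a concrete one, and a stochastic simulation function bounds the probability that the two outputs separate. If the abstraction may share the noise of the plant, a copy of the plant makes this probability zero. Lavaei, Soudjani, Majumdar and Zamani [1] developed a compositional theory in which the two noises are independent. For linear systems they use a linear interface, and they observe that their error bound is smallest when the abstraction is noiseless. Some error then remains. How much of it is forced by independence, and how much is due to the construction? Linear feedback is optimal for quadratic costs, so one might expect that nothing is lost. The guarantee of [1], however, concerns an exit probability.

Work on simulation functions has mainly produced upper bounds on the error of particular constructions; see [2]–[4], the survey [5], and the recent extension to partial observations [6]. Lower bounds are known for the different problem of the size of finite abstractions [7]. The closest earlier results come from exit-time control. Meerkov and Runolfsson [8] studied the residence times achievable by linear feedback, which leads to the covariance optimization also found in generalized $H_2$ control [9]. Dupuis and Kushner [10] related the minimization of escape probabilities over nonlinear feedback to a differential game. For worst-case bounded disturbances, Stoorvogel [11] showed that nonlinear controllers can outperform linear ones. We know of no earlier determination of how much nonlinear feedback can gain in the Gaussian exit problem.

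Here we determine this gain up to an absolute constant, for the systems described in the abstract. The best linear interface has lifetime $\exp((1+o(1))\varepsilon^2/2\sigma^2)$, where $\sigma>0$ is the noise level defined in (7). We show that every design with independent noise has lifetime at most $\exp((1+o(1))c_n^2\varepsilon^2/2\sigma^2)$, where
$$c_n:=\min\{2n,\ 230\sqrt n\}.$$
The abstraction may have any dimension and any dynamics, provided that it receives no feedback from the plant. Thus, in the limit of high confidence, the construction of [1] with a near-optimal gain is within a factor $O(\sqrt n)$ of the best tolerance. With one output it loses nothing. With two outputs it can lose a factor $\sqrt{n-1}$, for every odd $n\ge3$. For the networks of Section V, the loss is bounded in terms of the small-gain margin and the largest subsystem order.

## II. Discrete-Time Linear Stochastic Control Systems

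### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_{\rm HS}$ for the Frobenius norm, $\|x\|_M^2:=x^TMx$, and $u_+:=\max\{u,0\}$. A matrix is Schur if its eigenvalues lie in the open unit disc. For a sequence of vectors, $\|f\|_1:=\sum_j\|f_j\|$ and $\|f\|_2^2:=\sum_j\|f_j\|^2$. The probability that a standard normal variable has modulus at least $u$ is $\Psi(u)$, so $\ln\Psi(u)\sim-u^2/2$. An integral without limits is the average over the unit circle.

### B. Preliminaries

If $\varsigma$ is a standard normal vector and $f$ is 1-Lipschitz, then [12, Thm. 5.5]
$$\mathbb E\exp\big(t(f(\varsigma)-\mathbb Ef(\varsigma))\big)\le e^{t^2/2},\qquad t\in\mathbb R.\tag{1}$$

We also use three facts about the space $H^\infty$ of bounded analytic functions on the disc [13, Ch. II].

- If $0\ne\phi\in H^\infty$, then $\ln|\phi|$ is integrable on the circle.
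- If $w\ge0$ is bounded and $\ln w$ is integrable, there is an outer function $\chi\in H^\infty$ with $|\chi|=w$ almost everywhere on the circle and $\chi(0)=\exp\int\ln w$.
- If $\phi\in H^\infty$, $\chi$ is outer and $\phi/\chi$ is bounded on the circle, then $\phi/\chi\in H^\infty$.

### C. Abstractions with Independent Noise

The concrete system is
$$\Sigma:\quad x(k+1)=Ax(k)+B\nu(k)+F\varsigma(k),\qquad y(k)=Cx(k),\tag{2}$$
where $x(k)\in\mathbb R^n$, $y(k)\in\mathbb R^q$, the $\varsigma(k)$ are independent standard normal vectors, and $(A,B)$ is stabilizable.

**Definition 2.1.** A *design* for $\Sigma$ consists of

- a sigma-algebra $\mathcal G$ independent of $\varsigma(\cdot)$;
- a $\mathcal G$-measurable initial state $x(0)$ and abstract output sequence $\hat y(\cdot)$;
- inputs $\nu(k)$ measurable with respect to $\mathcal F_k$, the sigma-algebra generated by $\mathcal G$ and $\varsigma(0),\dots,\varsigma(k-1)$.

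The design is *linear* if each $\nu(k)$ is affine in $\varsigma(0),\dots,\varsigma(k-1)$, with $\mathcal G$-measurable coefficients.

Any abstraction with independent noise, run under its own policy and refined by any causal interface, is a design: let $\mathcal G$ contain the initial states and the whole abstract trajectory. The design is linear if the interface is affine in the present and past concrete states. Its gains may depend on time and on the abstract trajectory.

**Definition 2.2.** Let $\tau_\varepsilon:=\inf\{k\ge0:\|y(k)-\hat y(k)\|\ge\varepsilon\}$. The *lifetime* of a design is $\mathbb E\tau_\varepsilon$. Its supremum over all designs is $\mathsf L(\varepsilon)$, and over linear designs $\mathsf L_{\rm lin}(\varepsilon)$.

The probability bounded in [1] is $\mathbb P\{\tau_\varepsilon\le T\}$. Summing over $T$ converts such bounds into lifetimes. If $\mathbb P\{\tau_\varepsilon\le T\}\le(T+1)\delta$ for all $T$, then $\mathbb E\tau_\varepsilon\ge1/(2\delta)-1$. If $\mathbb P\{\tau_\varepsilon>T\}\le(1-\delta)^{\lfloor T/T_0\rfloor}$ for all $T$, then $\mathbb E\tau_\varepsilon\le T_0/\delta$.

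We call a noiseless linear abstraction $(\hat A,\hat B,\hat C)$ *matched* if, for some matrices $P,Q,\widetilde R$,
$$AP=P\hat A-BQ,\quad CP=\hat C,\quad B\widetilde R=P\hat B,\quad x(0)=P\hat x(0).\tag{3}$$
These are the abstractions of [1, Sec. V] with zero external gain. The noiseless copy of $\Sigma$ is always one of them. With $e:=x-P\hat x$, the interface
$$\nu=u(e)+Q\hat x+\widetilde R\hat\nu\tag{4}$$
gives $e^+=Ae+Bu(e)+F\varsigma$ and $y-\hat y=Ce$, whatever the abstract input. Here $e^+$ denotes the next value of $e$. The interface of [1] is $u(e)=Ke$.

We need the following case of the *stochastic simulation functions* (SSF) of [1]: a function $V(x,\hat x)$ that satisfies, under an interface,
$$\alpha(\|y-\hat y\|)\le V,\qquad \mathbb E[V^+\mid x,\hat x,\hat\nu]\le(1-\widehat\kappa)V+\psi,\tag{5}$$
with $\alpha\in\mathcal K_\infty$, $0<\widehat\kappa<1$ and $\psi\ge0$. By [1, Thm. 3.3], or by optional stopping,
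$$\mathbb P\{\tau_\varepsilon\le T\}\le\frac{V(x(0),\hat x(0))+T\psi}{\alpha(\varepsilon)}.\tag{6}$$

## III. Linear Interface Functions

This section finds the lifetime of the best linear design. Define
$$\sigma(K)^2:=\sup_k\Big\|\sum_{j<k}C(A+BK)^jFF^T\big((A+BK)^T\big)^jC^T\Big\|,\qquad\sigma:=\inf_K\sigma(K).\tag{7}$$
Stabilizability makes $\sigma$ finite. In Sections III and IV we assume $\sigma>0$. Since only outputs are compared, $K$ is not required to be stabilizing.

We begin with a reduction. Let $\mathcal V$ be the subspace of states from which some input keeps the noiseless output identically zero. A state lies in $\mathcal V$ as soon as some input makes $y(0),\dots,y(n)$ zero, and $(A+BK_0)\mathcal V\subseteq\mathcal V\subseteq\ker C$ for some $K_0$ [14]. Substitute $\nu=K_0x+\nu'$ and pass to $\mathbb R^n/\mathcal V$. The quotient is stabilizable, has order at most $n$, and its own subspace $\mathcal V$ is zero. A design for $\Sigma$ induces a design for the quotient with the same outputs, and linearity is preserved. Every gain for the quotient lifts to $\Sigma$, so its noise level is at least $\sigma$. Hence, *when proving upper bounds on lifetimes, we may assume $\mathcal V=\{0\}$.*

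For a weight $\Lambda\succ0$, let $x^TX_jx$ be the minimum of $\sum_{k<j}y(k)^T\Lambda y(k)$ over noiseless trajectories starting at $x$.

**Lemma 3.1.** Suppose $\mathcal V=\{0\}$ and $0<\sigma_-<\sigma$. There is $\Lambda\succ0$ with $\operatorname{Tr}\Lambda=1$ such that $X_j$ increases to a matrix $X\succ0$ and, for a Schur matrix $\bar A=A+BK$,
$$X=C^T\Lambda C+\bar A^TX\bar A,\qquad\bar A^TXB=0,\qquad\operatorname{Tr}(F^TXF)>\sigma_-^2.\tag{8}$$

*Proof.* Let $\mathcal W$ be the set of $W\succ0$ with $W\succ(A+BK)W(A+BK)^T+FF^T$ for some $K$. It is nonempty. It is convex, because a Schur complement makes the inequality linear in $(W,KW)$. Every $W\in\mathcal W$ satisfies $\|CWC^T\|\ge\sigma^2$. By the minimax theorem, some $\Lambda_0\succeq0$ of trace one satisfies $\operatorname{Tr}(\Lambda_0CWC^T)\ge\sigma^2$ on all of $\mathcal W$. Mixing $\Lambda_0$ with a little of $I/q$ gives $\Lambda\succ0$ of trace one with $\inf_{\mathcal W}\operatorname{Tr}(\Lambda CWC^T)>\sigma_-^2$.

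The $X_j$ increase, are bounded by stabilizability, and are positive definite for $j>n$. Their limit therefore satisfies
$$x^TXx=x^TC^T\Lambda Cx+\min_\nu\|Ax+B\nu\|_X^2.$$
A linear minimizer $\nu=Kx$ gives the two identities in (8). The pair $(C,\bar A)$ is observable because $\mathcal V=\{0\}$, so $\bar A$ is Schur. The solution of $W=\bar AW\bar A^T+FF^T$ lies in the closure of $\mathcal W$ and satisfies $\operatorname{Tr}(F^TXF)=\operatorname{Tr}(\Lambda CWC^T)$. ∎

The next theorem is the baseline for what follows. It adapts the ideas of [8], [9] to Definition 2.1.

**Theorem 3.2.**

(a) For a matched abstraction and $u(e)=Ke$ with $\sigma(K)<\infty$,
$$\mathbb P\{\tau_\varepsilon\le T\}\le T\exp\Big(-\tfrac12\big(\varepsilon/\sigma(K)-\sqrt q\big)_+^2\Big).$$

(b) For every $0<\sigma_-<\sigma$ there is $T_0$ such that every linear design satisfies, for all $\varepsilon$ and $T$,
$$\mathbb P\{\tau_\varepsilon>T\}\le\big(1-\Psi(\varepsilon/\sigma_-)\big)^{\lfloor T/T_0\rfloor}.$$

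Consequently, $\ln\mathsf L_{\rm lin}(\varepsilon)\sim\varepsilon^2/(2\sigma^2)$ as $\varepsilon\to\infty$.

*Proof.* (a) The vector $Ce(k)$ is centered Gaussian with covariance at most $\sigma(K)^2I$, and $e(0)=0$. Apply (1) and a union bound.

(b) We show that the bound holds whenever some weight $\Lambda$ of trace one satisfies
$$\sum_{j=1}^{T_0}\operatorname{Tr}(F^TX_jF)\ge T_0\sigma_-^2.\tag{9}$$
Lemma 3.1 provides such $\Lambda$ and $T_0$.

For $k>t$, the error $y(k)-\hat y(k)$ is an $\mathcal F_t$-measurable vector plus $\sum_{j=t}^{k-1}Y_{kj}\varsigma(j)$, with $\mathcal G$-measurable $Y_{kj}$. As $k$ varies, each column of $Y_{kj}$ is the output of a noiseless trajectory that starts at time $j+1$ from the corresponding column of $F$. By (9),
$$\sum_{k=t+1}^{t+T_0}\operatorname{Tr}\big(\Lambda\operatorname{Cov}(y(k)\mid\mathcal F_t)\big)\ge T_0\sigma_-^2.$$
So at one of these times, in some unit direction, the error is conditionally Gaussian with variance at least $\sigma_-^2$. Whatever its mean, it has modulus at least $\varepsilon$ with conditional probability at least $\Psi(\varepsilon/\sigma_-)$. Apply this for $t=0,T_0,2T_0,\dots$ ∎

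**Remark 3.3.** When $\mathcal V=\{0\}$, the proof of (b) uses only $\sigma_-^2<\inf_{\mathcal W}\|CWC^T\|$. Comparison with (a) shows that this infimum equals $\sigma^2$. In that case $\sigma^2$ is the value of a semidefinite program, and stabilizing gains approach it.

## IV. Arbitrary Abstractions and Interface Functions

This section contains the main result. Under a nonlinear interface the outputs need not be Gaussian, so their variances no longer determine their tails. Instead, we find a weighted sum of outputs that is conditionally Gaussian under every interface.

**Theorem 4.1.** For every $0<\sigma_-<\sigma$ there is $T_0$, depending only on $\Sigma$ and $\sigma_-$, such that every design satisfies, for all $\varepsilon$ and $T$,
$$\mathbb P\{\tau_\varepsilon>T\}\le\big(1-\Psi(c_n\varepsilon/\sigma_-)\big)^{\lfloor T/T_0\rfloor}.\tag{10}$$
Consequently,
$$\limsup_{\varepsilon\to\infty}\frac{\ln\mathsf L(\varepsilon)}{\ln\mathsf L_{\rm lin}(\varepsilon)}\le c_n^2=O(n).$$

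### A. An Inequality for Stable Matrices

The weighted sum is supplied by the following lemma. Its constant does not depend on the stability margin or on the numbers of outputs and noises.

**Lemma 4.2.** Let $A\in\mathbb R^{n\times n}$ be Schur with $A^TA+H^TH=I$, and let $\Lambda\succeq0$ have trace one. Suppose that, for all $\xi\in\mathbb R^n$,
$$\Big(\sum_{t\ge0}\|F^TA^t\xi\|^2\Big)^{1/2}\le\gamma\sum_{t\ge0}\|\Lambda^{1/2}HA^t\xi\|.\tag{11}$$
Then $\|F\|_{\rm HS}\le c_n\gamma$.

*Proof.* Put $G:=(I-AA^T)^{1/2}$. Telescoping gives
$$\sum_tA^tG^2(A^T)^t=I=\sum_t(A^T)^tH^THA^t.\tag{12}$$
Apply (11) to the columns of $G$. By (12) and the Minkowski and Cauchy–Schwarz inequalities,
$$\|F\|_{\rm HS}\le\gamma\sum_t\|HA^tG\|_{\rm HS}\le\gamma\sum_t\|HA^{\lceil t/2\rceil}\|_{\rm HS}\|A^{\lfloor t/2\rfloor}G\|_{\rm HS}\le2n\gamma.$$
This estimate is of the type used in [15].

For the bound $230\sqrt n\,\gamma$, we derive one quadratic inequality for each time scale $s$. We then combine them by an analytic partition of unity, a device due to Bourgain [16]; see also Kislyakov [17].

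*Step 1: one inequality per time scale.* For $s>0$ let
$$\Gamma_s:=sH^T\Lambda H+2s^{-1/2}\sum_{i\ge0}(i+1)^{-1/2}(A^T)^iA^i.$$
We have $2\sum_{i=0}^t(t+1-i)(i+1)^{-1/2}\ge(t+1)^{3/2}$. Together with (12) and $\Lambda\preceq I$, this gives
$$\sum_t\|A^t\xi\|_{\Gamma_s}^2\ge\sum_t\big(s+s^{-1/2}(t+1)^{3/2}\big)\|\Lambda^{1/2}HA^t\xi\|^2.$$
The reciprocals of these weights sum to at most $\int_0^\infty(1+u^{3/2})^{-1}du\le3$. Hence (11) and Cauchy–Schwarz yield
$$\sum_t(A^T)^tFF^TA^t\preceq3\gamma^2\sum_t(A^T)^t\Gamma_sA^t.$$
For $\phi\in H^\infty$, multiply on the right by $\phi(A)G$ and on the left by its adjoint, and take traces. Since $\phi(A)$ commutes with $A$, (12) gives
$$\|F^T\phi(A)\|_{\rm HS}^2\le3\gamma^2\|\Gamma_s^{1/2}\phi(A)\|_{\rm HS}^2.$$

For $|\zeta|=1$ define
$$R:=(I-\bar\zeta A)^{-1},\qquad\Pi:=RG^2R^*=R+R^*-I.$$
Expanding $R$ in powers of $\bar\zeta$ shows that $\int\Pi=I$ and $\int\phi\Pi=\phi(A)$. Thus $Jv:=GR^*v$ is an isometry from $\mathbb C^n$ into the square-integrable $\mathbb C^n$-valued functions on the circle, and $\phi(A)=J^*\phi J$. In particular $\|\phi(A)^*v\|^2\le\int|\phi|^2v^*\Pi v$, so
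$$\|F^T\phi(A)\|_{\rm HS}^2\le3\gamma^2\int|\phi|^2\operatorname{Tr}(\Gamma_s\Pi).\tag{13}$$
The same representation shows that, for $\eta_j\in H^\infty$,
$$\sum_j|\eta_j|^2\le1\ \Longrightarrow\ \sum_j\eta_j(A)^*\eta_j(A)\preceq I.\tag{14}$$

*Step 2: a pointwise bound on $\operatorname{Tr}(\Gamma_s\Pi)$.* If $x=RGv$, then $x-\bar\zeta Ax=Gv$. Therefore
$$\|v\|\|Gx\|\ge\|x\|^2-|x^*Ax|\ge\tfrac12\max\{\|Hx\|^2,\|Gx\|^2\}.$$
This gives first $\|Gx\|\le2\|v\|$ and then $\|Hx\|\le2\|v\|$. Hence $\|HRG\|\le2$ and $\operatorname{Tr}(H^T\Lambda H\Pi)\le4$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and put
$$d_i:=1-|\lambda_i|^2,\qquad r_i:=|1-\bar\zeta\lambda_i|^{-2},\qquad\theta:=\operatorname{Tr}\Pi.$$
The numbers $w_t:=\operatorname{Tr}(A^t\Pi(A^T)^t)$ are nonincreasing, with $w_0=\theta$. By telescoping,
$$tw_{t-1}\le\sum_{j<t}w_j=\|R\|_{\rm HS}^2-\|A^tR\|_{\rm HS}^2.$$
Choose a unitary basis in which $A$ is upper triangular. Above the diagonal, $R$ and $\Pi$ have the same entries. Since $\Pi\succeq0$, it follows that $\|R\|_{\rm HS}^2\le\sum_ir_i+\theta^2$. The diagonal of $A^tR$ gives $\|A^tR\|_{\rm HS}^2\ge\sum_i|\lambda_i|^{2t}r_i$. Using $1-|\lambda_i|^{2t}\le\min\{1,td_i\}$ and $w_{t-1}\le\theta$, we obtain
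$$w_{t-1}\le\theta\min\{1,\theta/t\}+\sum_id_ir_i\min\{1,1/(d_it)\}.$$
Comparison with an integral gives $\sum_{t\ge1}t^{-1/2}\min\{1,u/t\}\le4\sqrt u$. Thus
$$\sum_{t\ge1}t^{-1/2}w_{t-1}\le4\Big(\theta^{3/2}+\sum_id_i^{1/2}r_i\Big)\le4\rho^{3/2},\qquad\rho:=\theta+\sum_id_i^{1/3}r_i^{2/3}.$$
So $\operatorname{Tr}(\Gamma_s\Pi)\le4s+8s^{-1/2}\rho^{3/2}$, and (13) becomes
$$\|F^T\phi(A)\|_{\rm HS}^2\le36\gamma^2s\int|\phi|^2\max\{1,\rho/s\}^{3/2}.\tag{15}$$

The function $\rho$ is continuous and positive. The substitution $z=(\zeta-\lambda_i)/(1-\bar\lambda_i\zeta)$ and the monotonicity of integral means give
$$\int d_i^{1/3}r_i^{2/3}=\int|1+\bar\lambda_iz|^{-2/3}\le\int|1+z|^{-2/3}=\frac{\Gamma(1/3)}{\Gamma(2/3)^2}<\frac32,$$
where $\Gamma$ is Euler's function. As $\int\theta=n$, we conclude that $\int\rho\le5n/2$.

*Step 3: combining the scales.* Fix $j_*\ge0$ with $4^{j_*}\ge\max\rho$. For $0\le j\le j_*$, let $\chi_j$ be the outer function with $|\chi_j|=\min\{1,4^j/\rho\}$ and $\chi_j(0)>0$. Then $\chi_{j_*}=1$. With $\chi_{-1}:=0$, define
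$$\Delta_j:=(1-\chi_{j-1})^2-(1-\chi_j)^2,\qquad a_j:=|\Delta_j||\chi_j|^{-3/4},\qquad S:=\sum_j2^ja_j.$$
We have $\sum_j\Delta_j=1$. Also $|\Delta_j|\le3|\chi_j|+3|\chi_{j-1}|\le6|\chi_j|$, so $a_j\le6$. For $j\ge1$,
$$a_j\le6\cdot\mathbf 1\{\rho>4^j\}+|1-\chi_j|^2+|1-\chi_{j-1}|^2,$$
and for $j\ge0$,
$$\int|1-\chi_j|^2\le2-2\chi_j(0)\le2\int\big(\ln(\rho/4^j)\big)_+.$$
Both $\sum_j4^j\mathbf 1\{\rho>4^j\}$ and $\sum_j4^j(\ln(\rho/4^j))_+$ are at most $4\rho/3$. For the second sum, compare with $\int_0^\rho\ln(\rho/u)\,du=\rho$. Consequently,
$$\sum_j4^j\int a_j\le6+(6+2+8)\tfrac43\int\rho\le60n.$$
Moreover, $S^2\le2\sum_j2^ja_j\sum_{i\le j}2^ia_i\le24\sum_j4^ja_j$. Hence $\int S^2\le1440n$.

Discard the indices with $\Delta_j\equiv0$. For the others $\ln a_j$ is integrable, and $S$ is bounded with $S\ge1$. Let $\eta_j$ be outer with $|\eta_j|^2=2^ja_j/S$, and let $\phi_j:=\Delta_j/\eta_j$. On the circle, $|\phi_j|^2=2^{-j}a_jS|\chi_j|^{3/2}$, so $\phi_j\in H^\infty$. Now
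$$F^T=\sum_jF^T\phi_j(A)\eta_j(A),\qquad\sum_j|\eta_j|^2=1.$$
By (14), and by (15) with $s=4^j$,
$$\|F\|_{\rm HS}^2\le\sum_j\|F^T\phi_j(A)\|_{\rm HS}^2\le36\gamma^2\int S^2\le51840\,n\gamma^2\le230^2n\gamma^2.\qquad∎$$

### B. Proof of Theorem 4.1

Assume $\mathcal V=\{0\}$, take $\Lambda$ and $\bar A$ from Lemma 3.1, and choose coordinates in which $X=I$. Apply Lemma 4.2 to $\bar A$ and $H=\Lambda^{1/2}C$. Since $\|F\|_{\rm HS}>\sigma_-$, inequality (11) must fail for $\gamma=\sigma_-/c_n$. So there is $\xi$ such that
$$\xi_j:=\bar A^j\xi,\qquad f_j:=\Lambda C\xi_j,\qquad h_j:=F^T\xi_j$$
satisfy $\|h\|_2>\sigma_-\|f\|_1/c_n$.

By (8), every trajectory obeys, whatever its input,
$$x(k)=C^T\Lambda y(k)+\bar A^T\big(x(k+1)-F\varsigma(k)\big).$$
Multiply this identity at $k=t+1+j$ by $\xi_j^T$ and sum over $0\le j<L$:
$$\sum_{j<L}f_j^Ty(t+1+j)+\xi_L^Tx(t+1+L)=\xi^T\big(Ax(t)+B\nu(t)\big)+\sum_{j=0}^Lh_j^T\varsigma(t+j).$$

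Because $\mathcal V=\{0\}$, the linear map from an initial state and inputs to the first $n+1$ noiseless outputs vanishes only when the initial state does. Hence $x(k)$ is a fixed linear function of $y(k),\dots,y(k+n)$ and $\varsigma(k),\dots,\varsigma(k+n-1)$. Substitute this expression for $x(t+1+L)$ and put $T_0:=L+n+1$. We get
$$\sum_{j<T_0}\tilde f_j^Ty(t+1+j)=\xi^T\big(Ax(t)+B\nu(t)\big)+\sum_{j<T_0}\tilde h_j^T\varsigma(t+j),\tag{16}$$
where $\tilde f_j=f_j$ for $j<L$, $\tilde h_j=h_j$ for $j\le L$, and the remaining coefficients are $O(\|\xi_L\|)$. Fix $L$ so large that $\|\tilde h\|_2>\sigma_-\|\tilde f\|_1/c_n$.

The last sum in (16) is Gaussian with standard deviation $\|\tilde h\|_2$, and is independent of $\mathcal F_t$. The whole sequence $\hat y(\cdot)$ is $\mathcal F_t$-measurable. If $\|y(k)-\hat y(k)\|<\varepsilon$ for $t<k\le t+T_0$, then (16) confines that Gaussian variable to an $\mathcal F_t$-measurable interval of length $2\varepsilon\|\tilde f\|_1$. This has conditional probability at most $1-\Psi(c_n\varepsilon/\sigma_-)$. Taking $t=0,T_0,2T_0,\dots$ proves (10). The statement on lifetimes follows from Theorem 3.2 by letting $\sigma_-\uparrow\sigma$. ∎

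**Remark 4.3.** By (6) and (10), every SSF of the form (5), from any abstraction with independent noise, satisfies
$$V(x(0),\hat x(0))+T_0\psi\ge\alpha(\varepsilon)\Psi(c_n\varepsilon/\sigma_-)\qquad\text{for all }\varepsilon>0.$$

**Remark 4.4.** If $q=1$, then (10) holds with $c_n$ replaced by $1$, by the classical minimum-variance argument [18]. Let $r\ge1$ be least with $CA^{r-1}B\ne0$. Given $\mathcal F_t$, the output $y(t+r)$ is Gaussian with variance $\sum_{j<r}\|CA^jF\|^2$ under every design. This variance equals $\sigma(K)^2$ for any $K$ with $CA^{r-1}(A+BK)=0$, so one can take $T_0=r$. If no such $r$ exists, the input does not affect the output, and any large $T_0$ works.

## V. Interconnected Systems

Applied to a whole network, Theorem 4.1 gives a factor that grows with the total order. We now show that a small-gain condition removes this growth. Consider $N$ subsystems of orders $n_i$,
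$$x_i^+=A_ix_i+B_i\nu_i+D_i\omega_i+F_i\varsigma_i,\qquad y_i=[y_{i1};\dots;y_{iN}]=C_ix_i,$$
with independent standard normal noises. As in [1], they are coupled by $\omega_{ij}=y_{ji}$ for $j\ne i$. We measure the error on $y=[y_1;\dots;y_N]\in\mathbb R^q$, which includes the internal outputs.

**Assumption 1.** There are $M_i\succ0$, $K_i'$, $0<\widehat\kappa<1$ and $0\le g<1$ such that $C_i^TC_i\preceq M_i$ and, for all $i,e,w$,
$$\|(A_i+B_iK_i')e+D_iw\|_{M_i}^2\le(1-\widehat\kappa)\|e\|_{M_i}^2+g^2\widehat\kappa\|w\|^2.$$

This is a uniform small-gain condition on the quadratic functions of [1]. The example of [1] satisfies it with $g^2=0.88/0.98$.

For any design put $\hat\omega_{ij}:=\hat y_{ji}$ and define
$$z_i^+=(A_i+B_iK_i')z_i+D_i(\omega_i-\hat\omega_i),\qquad z_i(0)=0.$$
A *decentralized linear design* interconnects matched abstractions that also satisfy $D_i=P_i\hat D_i-B_iS_i$, and uses
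$$\nu_i=K_i(x_i-P_i\hat x_i-z_i)+K_i'z_i+Q_i\hat x_i+\widetilde R_i\hat\nu_i+S_i\hat\omega_i.$$
This interface needs the past values of $\omega_i$. It reduces to the interface of [1] when $K_i=K_i'$. Let $\mathsf L_{\rm dec}(\varepsilon)$ be the supremum of the lifetimes of these designs. Let $\sigma_i$ be the noise level (7) of $(A_i,B_i,C_i,F_i)$, and put $\bar\sigma:=\max_i\sigma_i$ and $\bar n:=\max_in_i$.

**Theorem 5.1.** Suppose that Assumption 1 holds and $\bar\sigma>0$. Then
$$\liminf_{\varepsilon\to\infty}\frac{\ln\mathsf L_{\rm dec}(\varepsilon)}{\varepsilon^2}\ge\frac{(1-g)^2}{2\bar\sigma^2},\qquad\limsup_{\varepsilon\to\infty}\frac{\ln\mathsf L(\varepsilon)}{\varepsilon^2}\le\frac{(1+g)^2c_{\bar n}^2}{2\bar\sigma^2}.$$
Here $\mathsf L$ ranges over all designs for the network, including centralized nonlinear ones. The ratio of the two bounds does not depend on $N$.

*Proof.* We have $\sum_i\|\omega_i-\hat\omega_i\|^2\le\|y-\hat y\|^2$. Summing Assumption 1 over $i$ and iterating gives, for every design,
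$$\Big(\sum_i\|C_iz_i(k)\|^2\Big)^{1/2}\le g\max_{j<k}\|y(j)-\hat y(j)\|.\tag{17}$$

For the first bound, fix $\sigma_+>\bar\sigma$ and choose $K_i$ with $\sigma_i(K_i)\le\sigma_+$. The variables $e_i:=x_i-P_i\hat x_i-z_i$ obey $e_i^+=(A_i+B_iK_i)e_i+F_i\varsigma_i$ and are independent. So $[C_1e_1;\dots;C_Ne_N]$ has covariance at most $\sigma_+^2I$. By (17) and induction, the error stays below $\varepsilon$ as long as this vector has norm below $(1-g)\varepsilon$. Argue as in Theorem 3.2(a), and let $\sigma_+\downarrow\bar\sigma$.

For the second bound, take any design and an index $i$ with $\sigma_i=\bar\sigma$. Let $\bar x^+=A_i\bar x+D_i\hat\omega_i$ with $\bar x(0)=0$; this sequence is $\mathcal G$-measurable. Then $x':=x_i-z_i-\bar x$ obeys
$$x'^+=A_ix'+B_i(\nu_i-K_i'z_i)+F_i\varsigma_i.$$
Enlarge $\mathcal G$ by the noises of the other subsystems. We obtain a design for the isolated $i$th subsystem, with abstract output $\hat y_i-C_i\bar x$ and error $y_i-\hat y_i-C_iz_i$. By (17), this error has norm below $(1+g)\varepsilon$ at all times before $\tau_\varepsilon$. Apply Theorem 4.1 with tolerance $(1+g)\varepsilon$. ∎

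## VI. Example

We show that the order of $c_n$ cannot be improved. The plant is a bank of slowly unstable oscillators with one common actuator. Under a linear interface the actuator signal is Gaussian and has occasional large peaks. A nonlinear interface can spread the same effort evenly over time. This spreading is a dynamic form of Kashin's representation [19], and we obtain it from Rudin's fourth-moment argument for Sidon sets [20].

Let $n\ge3$ be odd, and put
$$m:=n-1,\quad p:=16m^2+1,\quad a:=\frac1{400p},\quad\lambda:=1+a,\quad\sigma_0:=m\sqrt{2a}<\frac1{50}.$$
By the Erdős–Turán construction [21], Bertrand's postulate and a translation, there are integers $k_1,\dots,k_{m/2}\in(2m^2,4m^2]$ whose sums $k_i+k_j$, $i\le j$, are distinct. Let $U\in\mathbb R^{m\times m}$ be block diagonal, with planar rotations through the angles $2\pi k_j/p$. Let $b:=\sqrt{2/m}\,[1;0;\dots;1;0]$, a unit vector. The system has state $(s,v)\in\mathbb R^m\times\mathbb R$ and equations
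$$s^+=\lambda Us+b\nu+\varsigma,\qquad v^+=\nu,\qquad y=\big[v;\ \tfrac a4b^Ts\big].\tag{18}$$

We first record that, for all $\xi\in\mathbb R^m$,
$$\frac1p\sum_{t<p}(b^TU^t\xi)^2=\frac{\|\xi\|^2}m,\qquad\frac1p\sum_{t<p}|b^TU^t\xi|\ge\frac{\|\xi\|}{\sqrt{3m}}.\tag{19}$$
Indeed, $b^TU^t\xi=\sqrt{2/m}\operatorname{Re}f(t)$, where $f(t)=\sum_j\xi_je^{2\pi\mathrm ik_jt/p}$ and $\xi_j\in\mathbb C$ represents the $j$th block of $\xi$. By the range of the $k_j$, the functions $f^2$, $f^4$ and $f^3\bar f$ have mean zero over a period. Since the sums $k_i+k_j$ are distinct, $|f|^4$ has mean at most $2\|\xi\|^4$. So $\operatorname{Re}f$ has second moment $\|\xi\|^2/2$ and fourth moment at most $3\|\xi\|^4/4$. By Hölder's inequality its mean modulus is at least $\|\xi\|/\sqrt6$, which proves (19). In particular $(\lambda U,b)$ is controllable, so (18) is stabilizable.

**Theorem 6.1.** System (18) has the following properties.

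(a) Its noise level satisfies $\sigma\ge\sigma_0$. Moreover, $\mathsf L_{\rm lin}(\varepsilon)\le T_0/\Psi(2\varepsilon/\sigma_0)$ for all $\varepsilon$, with $T_0=O(n^2\ln n)$.

(b) For every matched abstraction and every $\varepsilon>2\sigma_0$, there are a static interface (4) and an SSF, both depending on $\varepsilon$, for which (6) gives
$$\mathbb P\{\tau_\varepsilon\le T\}\le(3T+1)\psi_0,\qquad\psi_0:=\exp\Big(-\frac{n-1}2\Big(\frac\varepsilon{\sigma_0}-2\Big)^2\Big).$$

*Proof of (a).* Fix $L\ge1$. Consider $m$ noiseless trajectories with arbitrary inputs, the $i$th starting from $v=0$ and $s=\mathbf e_i$, the $i$th unit vector. Let $E^2$ be their total output energy on $[0,L+p]$, and let $E_1^2$ be the part due to the first output.

Let $\mathcal E$ be the $\ell_2$ norm of the output of one such trajectory on that interval. For $0\le j<p$, the dynamics give
$$|b^TU^js(L)|\le|b^Ts(L+j)|+\sum_{k<j}|\nu(L+k)|\le(4/a+\sqrt p)\,\mathcal E\le5\mathcal E/a.$$
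Hence $\|s(L)\|\le5\sqrt m\,\mathcal E/a$ by (19).

The $i$th trajectory satisfies
$$\mathbf e_i=(\lambda U)^{-L}s(L)-\sum_{k<L}(\lambda U)^{-k-1}b\,\nu(k).$$
Multiply by $\mathbf e_i^T$, sum over $i$, and use Cauchy–Schwarz with $\sum_{k\ge1}\lambda^{-2k}\le1/(2a)$. This gives $m\le5m\lambda^{-L}E/a+E_1/\sqrt{2a}$. Since $\sigma_0<1/50$,
$$\sigma_0\le E_1+\frac{\lambda^{-L}}{10a}E.\tag{20}$$

Under a static gain $K$ we have $E_1\le\sigma(K)$ and $E\le\sqrt2\,\sigma(K)$. Letting $L\to\infty$ in (20) proves $\sigma\ge\sigma_0$.

Now take $L:=\lceil\ln(1/a)/\ln\lambda\rceil=O(n^2\ln n)$. Then (20) gives $E\ge\sigma_0/1.1$ for all inputs. With $\Lambda=I/2$, this means $\operatorname{Tr}(F^TX_jF)\ge\sigma_0^2/2.42$ for $j>L+p$. So (9) holds with $T_0=3(L+p)$ and $\sigma_-=\sigma_0/2$, which gives the bound on $\mathsf L_{\rm lin}$. ∎

*Proof of (b).* Under (4), the error $e=x-P\hat x$ obeys (18) with input $u(e)$. From now on we write $e=(s,v)$.

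*The interface.* Let $\mu:=1-19a$ and $\beta:=\varepsilon/(2\sqrt m)$. Define the compact convex set
$$\mathcal Z:=\Big\{\sum_{j\ge1}\mu^{j-1}(\lambda U)^{-j}b\,u_j:\ |u_j|\le0.98\varepsilon\Big\}.$$
Its points have norm at most $\varepsilon/(20a)$. Its support function at a unit vector $\xi$ is
$$\frac{0.98\varepsilon}\lambda\sum_{j\ge0}\Big(\frac\mu\lambda\Big)^j|b^TU^{j+1}\xi|\ \ge\ \frac{0.98\varepsilon}{20a}\cdot\frac{0.95}{\sqrt{3m}}.$$
To see the inequality, apply (19) to each block of $p$ consecutive terms. Within a block, the ratio of any two weights is at least $(\mu/\lambda)^p\ge1-20ap=0.95$.

It follows that $(1-\mu)\mathcal Z$ contains the ball of radius $\beta$ about the origin. By convexity, $\mathcal Z$ contains the $\beta$-neighborhood of $\mu\mathcal Z$.

Given $s$, let $z$ be the nearest point of $\mathcal Z$, and let $d(s):=\|s-z\|$. Let $u_0(s)$ be the number $u$ of least modulus with $\lambda Uz+bu\in\mu\mathcal Z$. By the definition of $\mathcal Z$ it exists, and $|u_0(s)|\le0.98\varepsilon$. It is a Borel function, because the admissible $u$ form an interval with semicontinuous endpoints. Under this input,
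$$d(s^+)\le\big(\|\lambda U(s-z)+\varsigma\|-\beta\big)_+.\tag{21}$$

*A bounded certificate.* Put
$$d_0:=\sqrt{m/(2a)},\qquad\bar d(s):=\max\{d(s),d_0\},\qquad r(s):=\beta/a-d_0-\bar d(s).$$
Then $\sqrt a\,r(0)=\sqrt{m/2}\,(\varepsilon/\sigma_0-2)>0$, so $\exp(-ar(0)^2)=\psi_0$. Let
$$\Omega:=\{(s,v):r(s)>0,\ |v|\le0.98\varepsilon\}.$$
On $\Omega$ we have $\|s\|\le\varepsilon/(20a)+\beta/a\le\varepsilon/(2a)$, and therefore $\|Ce\|\le0.99\varepsilon$. Define $V_0(e):=\exp(-ar(s)^2)$ on $\Omega$, and $V_0:=1$ elsewhere.

Let $e\in\Omega$, write $r=r(s)$, and apply $u_0$. The norm in (21) has mean at most $(\lambda^2d(s)^2+m)^{1/2}\le\lambda\bar d(s)+ad_0$. Let $\Xi$ be its deviation from its mean. Then (21) gives
$$r(s^+)\ge\min\{r(0),\ \lambda r-\Xi\}.$$
Also $|v^+|\le0.98\varepsilon$, so $V_0(e^+)=\exp(-a\,r(s^+)_+^2)$. Using $w_+^2\ge2rw-r^2$ and then (1),
$$\mathbb EV_0(e^+)\le\psi_0+e^{-a(2\lambda-1)r^2}\,\mathbb Ee^{2ar\Xi}\le\psi_0+e^{-ar^2}=\psi_0+V_0(e).$$
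Outside $\Omega$, the inequality $\mathbb EV_0(e^+)\le\psi_0+V_0(e)$ holds for any input, because $V_0\le1$.

*The SSF.* Choose a stabilizing $K$, a number $\kappa_0\in(0,1)$ and a norm $|\cdot|_*$ with $|e|_*\ge\|Ce\|$ and $|(A+BK)e|_*\le(1-\kappa_0)|e|_*$. Let $u(e):=u_0(s)$ on $\Omega$, and $u(e):=Ke$ elsewhere. As $\Omega$ and $u_0$ are bounded, there is $c>0$ with $\mathbb E|e^+|_*\le(1-\kappa_0)|e|_*+c$ everywhere. Set
$$V:=V_0(e)+\frac{\psi_0}c|e|_*,\qquad\alpha(w):=\frac{\psi_0}cw+\min\big\{1,(100w/\varepsilon-99)_+\big\}.$$
Then (5) holds with $\widehat\kappa=\min\{\kappa_0,\psi_0\}$ and $\psi=3\psi_0$. Since $\alpha(\varepsilon)\ge1$, and $V=\psi_0$ at $e=0$, inequality (6) gives the claim. ∎

**Corollary 6.2.** For system (18),
$$\liminf_{\varepsilon\to\infty}\frac{\ln\mathsf L(\varepsilon)}{\ln\mathsf L_{\rm lin}(\varepsilon)}\ge n-1,\qquad\mathsf L_{\rm lin}(3\sigma_0)=O(n^2\ln n),\qquad\mathsf L(3\sigma_0)\ge\tfrac16e^{(n-1)/2}-1.$$

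*Proof.* Part (b) gives $\mathsf L(\varepsilon)\ge1/(6\psi_0)-1$. Combine this with part (a) and Theorem 3.2. ∎

## VII. Discussion

Independent noise limits the precision of every abstraction of a linear system with $\sigma>0$. At high confidence, a noiseless linear abstraction with a linear interface reaches this limit for one output, and comes within a factor $O(\sqrt n)$ of it in general. That order is attained with one input and two outputs, and the gain can be certified by a stochastic simulation function. For the networks of Section V, the factor depends only on the small-gain margin and the largest subsystem order.

The best constant in front of $\sqrt n$ remains open. Our bounds place it asymptotically between $1$ and $230$. The horizon $T_0$ in Theorem 4.1 depends on the system, so we do not obtain a comparison that is uniform over short horizons. We also do not know whether Theorem 5.1 holds when the local interfaces cannot measure past internal inputs.
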